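# Quasi-Global Feedback: Muon and Sign Descent on Heterogeneous Data from Model Averaging Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Quasi-global momentum lets a worker read the network's descent direction off the displacement of its own model. We ask whether this is still possible when steps are normalized, as in Muon or sign descent, so that they carry no gradient magnitude. We first show that every protocol whose messages ignore the scale of the loss fails on heterogeneous data. We then show that one shared constant removes the obstruction: each worker accumulates the difference between its realized and its intended step, and adds a multiple of it to its momentum before normalizing. In any norm, and without a heterogeneity bound, the network then attains the leading term of the centralized bound, including linear speedup. Earlier guarantees of this kind transmit gradient information in addition to models. Ours holds for any averaging mechanism that keeps the models close, including time-varying gossip, local steps, and a majority vote with one bit per coordinate in each direction.

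## 1 Introduction

In decentralized training, workers take local steps and average their models with their neighbors. On heterogeneous data, these steps point in different directions. Lin et al. (2021) observed that a worker's displacement after averaging reveals the global direction at no communication cost, and built their momentum buffer from it. Their analysis of QG-DSGDm uses the fact that the step is linear in the gradient. They also proposed an Adam variant, QG-DAdam, and left a better design and a proof open.

Normalized steps, such as those of sign descent (Bernstein et al., 2018) and Muon (Jordan et al., 2024), make the problem harder. Two workers with gradients $3$ and $-1$ take opposite sign steps, and their average model never moves. Convergent distributed versions of Muon therefore open a second channel, on which gradient information is averaged before it is normalized. This suggests a question:

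*Can workers that take normalized steps recover the global step from their own displacement alone?*

They can. Let $u_i$ be the step that worker $i$ intended and $d_i$ the step that its model made. The worker maintains

$$y_i\leftarrow y_i+c\,(d_i-u_i)$$

and normalizes $m_i+y_i$ in place of its momentum $m_i$. We call this *quasi-global feedback* (QGF).

| Method | Messages | Network | Steps | On heterogeneous data |
|---|---|---|---|---|
| QG-DSGDm | models | random gossip | linear | needs bounded heterogeneity |
| QG-DAdam, Local Muon | models | gossip, server | normalized | can fail |
| FedMuon | models, control variates | server | any norm | linear speedup |
| DeMuon | models, gradient trackers | fixed graph | spectral norm | linear speedup |
| **QGF** | **models** | **any with bounded drift** | **any norm** | **linear speedup** |

- We prove that no protocol with scale-free messages handles heterogeneous data, whatever local memory or server it uses (Theorem 3.1).
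- We prove that QGF matches the leading term of the centralized bound. The network, the heterogeneity and the constant $c$ affect only lower-order terms (Theorem 3.3).
- We obtain, to our knowledge, the first linear speedup on heterogeneous data for sign descent in which only signs travel in both directions (Corollary 3.6).
- We prove a pathwise inequality showing that the average QGF step approximates the steepest descent step for the *global* momentum (Theorem 4.1).

## 2 Related Work

**Decentralized learning on heterogeneous data.** The rate of decentralized SGD depends on the heterogeneity (Koloskova et al., 2020). D² (Tang et al., 2018), VRL-SGD (Liang et al., 2019) and Scaffnew (Mishchenko et al., 2022) remove this dependence with corrections built from model differences. Their steps are linear in the gradient. The quasi-global idea has been developed further by Aketi et al. (2023) and Ghaderyan and Werner (2026).

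**Normalized steps in distributed learning.** Chen et al. (2021) show that decentralized Adam can fail, and repair it by gossiping second moments. Takezawa et al. (2025) show that Local Muon can fail, and their FedMuon transmits control variates. DeMuon (He et al., 2025) and SUDA-Muon (Zhang et al., 2026) gossip a gradient tracker over a fixed graph. DeMuon has the sharpest decentralized bound for Muon that we know.

Zhang et al. (2026) also give examples in which dropping the tracker destroys convergence, and in which normalizing before averaging destroys linear speedup. Their examples concern particular algorithms. QGF has no tracker, normalizes before averaging, and has neither defect. For heavy-tailed noise, the normalized methods of Yu et al. (2025) and Wang et al. (2026) also use tracking.

**One-bit methods.** Safaryan and Richtárik (2021) note that distributed sign descent cannot see a reweighting of the local losses. Theorem 3.1 extends their observation to general protocols. Randomized signs restore convergence, but the two-way bounds that we know either have an error floor or lack a speedup in $n$ (Jiang et al., 2025). Error-feedback methods (Fatkhullin et al., 2023; Smirnova and Kravatskiy, 2026) send compressed gradient information, such as signs with a real-valued scale.

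## 3 Method

### 3.1 Notation and Setting

We minimize $f=\frac1n\sum_{i=1}^n f_i$ over $\mathbb R^d$. Worker $i$ has access to stochastic gradients of $f_i$. For a family $(z_i)$, write $\bar z=\frac1n\sum_i z_i$ and $\tilde z_i=z_i-\bar z$.

The Euclidean norm is $|\cdot|$. The optimizer uses a norm $\|\cdot\|$ with dual $\|\cdot\|_*$, scaled so that $\|z\|\le|z|\le\sqrt r\,\|z\|$. Consequently,

$$\|z\|\le |z|\le\|z\|_*\le r\|z\|. \tag{1}$$

Normalized SGD uses the Euclidean norm ($r=1$). Sign descent uses $\ell_\infty$ ($r=d$). Muon uses the spectral norm on $d_1\times d_2$ matrices ($r=\min\{d_1,d_2\}$).

### 3.2 The QGF Algorithm

**Scale-free messages cannot resolve heterogeneity.** A *protocol* produces a sequence of messages. Each is computed by one party from the earlier messages, a random seed and, if the party is worker $i$, exact gradients of $f_i$. The order of speakers and the iterates $x^t$ are determined by the messages and the seed.

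Call the protocol *scale-free* if, for every instance and seed, multiplying all losses by the same $\lambda>0$ changes no message. Examples are model averaging with Muon, sign descent, or Adam without its stability constant, combined with any outer optimizer.

**Theorem 3.1 (Failure of scale-free protocols).** *Fix a scale-free protocol.*

1. *Let $f_1,\dots,f_n$ be differentiable and strongly convex, with no common minimizer. Run the protocol on $(\lambda_if_i)_i$, and let $f_\lambda=\frac1n\sum_i\lambda_if_i$. The weights $\lambda\in(0,\infty)^n$ for which $\frac1T\sum_{t<T}\mathbb E|\nabla f_\lambda(x^t)|\to0$ lie in one hyperplane.*
2. *Let $n$ be even and $L,\zeta>0$. For every $T$ there are convex $L$-smooth losses on $\mathbb R$ with $|f_i'-f'|\le\zeta$ and $f(0)-\inf f\le\zeta^2/(2L)$ such that $\frac1T\sum_{t<T}\mathbb E|f'(x^t)|\ge\zeta/8$.*

QG-DAdam is scale-free if its gradient is normalized in the same way as its displacement. With or without that normalization, it can also diverge on identical convex losses. Appendix A proves this and the theorem.

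**One constant suffices.** By Theorem 3.1, a method that sends only normalized steps needs a constant with the units of a gradient. In QGF this is the gain $c$.

> **Algorithm 1: QGF on worker $i$.** Parameters: $\eta,c>0$ and $\beta\in[0,1)$.
> Start from $x_i^0=x^0$ and $m_i^{-1}=y_i^0=0$. For $t=0,\dots,T-1$:
>
> 1. Compute a stochastic gradient $g_i^t$ of $f_i$ at $x_i^t$.
> 2. $m_i^t=\beta m_i^{t-1}+(1-\beta)g_i^t$
> 3. $p_i^t=m_i^t+y_i^t$ and $u_i^t=\mathrm{Step}(p_i^t)$
> 4. $x_i^{t+1}=\sum_jw_{ij}^t\,(x_j^t-\eta u_j^t)$, or another averaging mechanism
> 5. $d_i^t=(x_i^t-x_i^{t+1})/\eta$
> 6. $y_i^{t+1}=y_i^t+c\,(d_i^t-u_i^t)$

Line 5 is the displacement of Lin et al. (2021). Only line 4 communicates.

Consider again the gradients $3$ and $-1$, with sign steps, $\beta=0$ and $c<2$. While the steps cancel, $p_1^t=3-ct$ and $p_2^t=-1+ct$. The worker with the smaller gradient changes its sign first, and both then move in the correct direction. The duration of a disagreement thus carries the magnitude that normalization removes.

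### 3.3 Convergence Analysis

The proofs are in Appendices B and C.

**Assumption 1 (Losses and noise).**

- $\Delta:=f(x^0)-\inf f<\infty$, and $\|\nabla f_i(x)-\nabla f_i(x')\|_*\le L\|x-x'\|$.
- Given the past, the errors $\xi_i^t=g_i^t-\nabla f_i(x_i^t)$ are independent across workers and centered. Their conditional moments satisfy $\mathbb E|\xi_i^t|^2\le\sigma^2$ and $\mathbb E\langle\xi_i^t,\Lambda^{-1}\xi_i^t\rangle\le\sigma_*^2$. Here $\Lambda\succ0$ is a fixed operator with $\langle u,\Lambda u\rangle\le\|u\|^2$.

One can always take $\sigma_*=\sqrt r\,\sigma$. For sign descent with coordinate variances $\sigma_k^2$, one can take $\sigma_*=\sum_k\sigma_k$. For Muon with $\mathbb E\,\xi^\top\xi\preceq S^2$ and $S\succeq0$, one can take $\sigma_*=\operatorname{tr}S$, the noise parameter of He et al. (2025).

We assume no bound on the heterogeneity. We use the initial quantities

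$$G_0=\frac1n\sum_i\|\nabla f_i(x^0)\|_*,\qquad \zeta_0^2=\frac1n\sum_i|\nabla f_i(x^0)-\nabla f(x^0)|^2 .$$

We also let $\delta$ be a Lipschitz constant of the maps $\nabla f_i-\nabla f$, from $\|\cdot\|$ to $\|\cdot\|$. By (1), $\delta=2L$ is always valid.

**Assumption 2 (Steps and network).** There are $\theta\in(0,1]$ and $\tau\ge1$ with the following properties.

- *Aligned steps.* On every worker, $\|u_i^t\|\le1$ and $\sum_{t<T}\langle p_i^t,u_i^t\rangle\ge\theta\sum_{t<T}\|p_i^t\|_*$.
- *Bounded drift.* Define $\hat x^t=x^0-\eta\sum_{s<t}\bar u^s$ and $e_i^t=(x_i^t-\hat x^t)/\eta$. Then $\frac1n\sum_i\mathbb E\|e_i^t\|\le\tau$ for all $t$.

Under doubly stochastic gossip, $\hat x^t$ is the average model. Bounded drift is a form of elastic consistency (Nadiradze et al., 2021).

**Proposition 3.2 (Examples).** *The following step rules are aligned.*

- *Steepest descent, $u\in\arg\max_{\|u\|\le1}\langle p,u\rangle$, with $\theta=1$. This includes $p/|p|$, $\operatorname{sign}(p)$ and Muon's polar factor.*
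- *An approximate polar factor that keeps the singular vectors and maps the nonzero singular values into $[\theta,1]$.*
- *The coordinatewise Adam-type rule $v^t=\beta_2v^{t-1}+(p^t)^2$, $u^t=p^t/\sqrt{v^t}$, with $v^{-1}=0$ and $0/0=0$. It is aligned in $\ell_\infty$ with $\theta=(1-\sqrt{\beta_2})^{1/2}$.*

*The following mechanisms have bounded drift. Here $J=\frac1n\mathbf 1\mathbf 1^\top$.*

- *Gossip with independent, nonnegative, doubly stochastic matrices satisfying $\mathbb E|W^tz-Jz|^2\le(1-\rho)|z-Jz|^2$, as in Lin et al. (2021). Here $\tau=2(1+\ln n)/\rho$.*
- *Exact averaging every $K$ steps, with $\tau=2K$.*
- *Majority vote with carry, with $\tau=1$ in $\ell_\infty$. A server starts from $e^0=0$, broadcasts $d^t=\operatorname{sign}(e^t+\bar u^t)$, and keeps $e^{t+1}=e^t+\bar u^t-d^t$. Every model moves by $-\eta d^t$.*

We use $\operatorname{sign}(0)=1$. Building the second moment from the momentum follows Wang et al. (2021). The carry is error feedback (Seide et al., 2014).

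**Theorem 3.3 (Convergence of QGF for non-convex functions).** *Let Assumptions 1 and 2 hold, and put $a=1-\beta$. If $0<\kappa<\theta/2$ and $\delta\eta\le\kappa c/2$, then*

$$
\begin{aligned}
\frac{\theta-2\kappa}{T}\sum_{t<T}\mathbb E\|\nabla f(\hat x^t)\|_*\le{}&\frac{\Delta}{\eta T}+\frac{2L\eta}{a}+2\sigma_*\sqrt{\frac an}\\
&+\frac{6G_0}{aT}+6L\eta\tau+5cr\tau+\frac{8a^2\sigma^2}{\kappa c}+\frac{\zeta_0^2}{cT}.
\end{aligned}
$$

The number $\kappa$ belongs to the analysis only. By smoothness, the mean gradient norm at the local models is larger by at most $L\eta\tau$.

**Corollary 3.4 (Rates).**

1. *Fix any $\eta_0,a_0,c_0>0$, and set $\eta=\eta_0T^{-3/4}$, $a=a_0T^{-1/2}$, $c=c_0T^{-1/2}$. As $T\to\infty$,*
$$\frac\theta T\sum_{t<T}\mathbb E\|\nabla f(\hat x^t)\|_*\le\Big(\frac\Delta{\eta_0}+\frac{2L\eta_0}{a_0}+2\sigma_*\sqrt{\frac{a_0}n}\Big)T^{-1/4}+O(T^{-3/8}).$$
2. *Fix $\theta$ and let $\epsilon\le L\Delta/G_0$. With tuned parameters, the mean gradient norm is at most $\epsilon$ after*
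$$T=O\Big(\frac{L\Delta\sigma_*^2}{n\epsilon^4}+\frac{L\Delta\sigma\sqrt{r\tau}}{\epsilon^3}+\frac{\tau\,(L\Delta+r\delta\Delta+r\zeta_0^2)}{\epsilon^2}\Big)$$
*iterations.*

**Remark 3.5.** The first three terms of Theorem 3.3 are those of the standard centralized analysis with batch size $n$ (Cutkosky and Mehta, 2020). They equal the leading terms of DeMuon (He et al., 2025, Theorem 2), constants included. QGF obtains them without a tracker and on time-varying networks. In the Euclidean case, the $\epsilon^{-4}$ term is optimal (Arjevani et al., 2023).

On a fixed graph, DeMuon's mixing coefficient is a valid $\tau$ whenever it is at least one. Its bound contains $(1+3\tau)^2L\eta$, which gives a complexity term $\tau^2L\Delta/\epsilon^2$. Our $\epsilon^{-2}$ term is linear in $\tau$. On the other hand, our lower-order terms contain $r$, which DeMuon's do not, and our initialization term is larger.

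In the present notation, the bound of Lin et al. (2021) has a middle term of order $L\Delta(\zeta+\sigma)/(\rho\epsilon^3)$, where $\zeta$ bounds the heterogeneity everywhere. For $r=1$, ours is $L\Delta\sigma\sqrt\tau/\epsilon^3$. Their bound controls the mean square of the gradient norm, and ours controls its mean.

**Corollary 3.6 (One bit in each direction).** *With sign steps and majority vote with carry, every message is a vector in $\{\pm1\}^d$. For $\epsilon\le L\Delta/G_0$, QGF reaches mean $\ell_1$ gradient norm $\epsilon$ in*

$$O\Big(\frac{L\Delta(\sum_k\sigma_k)^2}{n\epsilon^4}+\frac{L\Delta\sigma\sqrt d}{\epsilon^3}+\frac{L\Delta+d\delta\Delta+d\zeta_0^2}{\epsilon^2}\Big)$$

*iterations, with one sample per worker and iteration. No bound on the gradients or the heterogeneity is needed.*

**Corollary 3.7 (Heavy tails).** *In the Euclidean case, replace the variance bounds by a conditional bound $\mathbb E|\xi_i^t|^\alpha\le\sigma^\alpha$ with $\alpha\in(1,2]$. Put $B=(\sigma/\epsilon)^{\alpha/(\alpha-1)}$. The complexity in Corollary 3.4 becomes*

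$$O\Big(\frac{L\Delta}{\epsilon^2}\Big(\frac Bn+\sqrt{B\tau}+\tau\Big)+\frac{\tau\zeta_0^2}{\epsilon^2}\Big).$$

### 3.4 Connection with Other Methods

**Connection with Scaffnew and FedDyn.** For the linear rule $u=p$ with $\beta=0$, line 6 has the form of the control-variate update in VRL-SGD and Scaffnew. FedDyn (Acar et al., 2021) uses a similar update around local proximal subproblems. What is new here is that the update works through a single discontinuous normalized step, and that it preserves the geometry of that step.

**Connection with gradient tracking.** Tracking makes each worker's estimate close to $\bar m$. Our proof never shows that $p_i$ is close to $\bar m$, and the workers' steps may keep disagreeing. Only the average step needs to be good. One could halve the traffic of a tracking method by alternating its two messages, but it would still need a channel for gradients. QGF runs on an existing model-averaging or voting system unchanged.

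## 4 Understanding QGF

### 4.1 The Network Takes the Centralized Step

We now separate the feedback from the learning problem and let $m_i^t$ be arbitrary vectors. Write $\mathsf A[\phi]=\frac1{nT}\sum_{t<T}\sum_i\phi_i^t$. An exact steepest descent step for the global momentum would achieve $\langle\bar m,u\rangle=\|\bar m\|_*$.

**Theorem 4.1 (Global alignment).** *Run lines 3–6 with arbitrary $m_i^t$, aligned steps and any averaging mechanism. Let $0\le\kappa\le\theta/2$, and let $h_i^t$ be any vectors with $\|h_i^{t+1}-h_i^t\|\le\kappa c$. Then, on every sample path,*

$$\mathsf A[\langle\bar m,\bar u\rangle]\ge(\theta-2\kappa)\,\mathsf A[\|\bar m\|_*]-R,$$

*where*

$$R=2\mathsf A[\|\tilde m-\tilde h\|_*]+2cr\big(1+\mathsf A[\|e\|]\big)+\frac1{2cTn}\sum_i|\tilde h_i^0|^2 .$$

Local alignment therefore becomes global alignment whenever the differences between the workers' momenta stay near a slowly moving path. The size of that path enters only through its starting point.

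For constant $m_i$, the mechanism is dual decomposition (see Nedić and Ozdaglar, 2009). Indeed,

$$\|\bar m\|_*=\min_{\sum_iy_i=0}\ \frac1n\sum_i\|m_i+y_i\|_* ,$$

and with exact steps and exact averaging, line 6 is projected subgradient descent on the right-hand side.

For moving $m_i$, the proof is a dynamic regret argument (Zinkevich, 2003). The condition that the gain dominate the drift also appears in sign-based average tracking (Chen et al., 2012). Here it lets the alignment of the steps absorb the cost of the moving comparator, so no bound on $y_i$ is needed.

Noise requires one more idea. Each local momentum contains noise of size $\sigma\sqrt a$, and charging all of it to $\|\tilde m-\tilde h\|_*$ would destroy the linear speedup. Lemma B.1 shows that all but $O(a^2\sigma^2/(\kappa c))$ of it moves slowly enough to be included in $h$.

### 4.2 The Role of the Gain

The gain is the unit in which workers compare their losses. With a scale-free step rule, using $c_i$ in place of $c$ is equivalent to multiplying $f_i$ by $c/c_i$, so the gain must be shared. Its value matters little: $c_0$ does not appear in the leading term of Corollary 3.4.

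The term $cr$ in our bounds cannot be dropped. Take sign steps, exact averaging, $\beta=0$, and two workers whose gradients at $x^0$ are $\frac{3c}4\mathbf 1$ and $-\frac c4\mathbf 1$. Then $p_1$ and $p_2$ swap values at every iteration. The model never moves, although $\|\nabla f(x^0)\|_1=cr/4$.

## Conclusion

Normalized steps and model averaging cannot handle heterogeneous data while remaining scale-free. With one shared constant and one extra local buffer, they match the leading term of the centralized bound in any norm.

The study is theoretical, and we report no experiments. The analysis does not cover Adam with a second moment built from raw gradients. We also leave open whether a comparably simple rule avoids the factor $r$ in the lower-order terms.

## References

- Acar et al. (2021). Federated learning based on dynamic regularization. ICLR.
- Aketi, Hashemi, Roy (2023). Global update tracking: A decentralized learning algorithm for heterogeneous data. NeurIPS.
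- Arjevani et al. (2023). Lower bounds for non-convex stochastic optimization. Math. Program.
- Bernstein, Wang, Azizzadenesheli, Anandkumar (2018). signSGD: Compressed optimisation for non-convex problems. ICML.
- Chen, Cao, Ren (2012). Distributed average tracking of multiple time-varying reference signals with bounded derivatives. IEEE TAC.
- Chen, Karimi, Zhao, Li (2021). On the convergence of decentralized adaptive gradient methods. arXiv:2109.03194.
- Cutkosky, Mehta (2020). Momentum improves normalized SGD. ICML.
- Fatkhullin, Tyurin, Richtárik (2023). Momentum provably improves error feedback! NeurIPS.
- Ghaderyan, Werner (2026). DPA: Decentralized primal averaging with quasi-global momentum for highly heterogeneous data. arXiv:2611.16871.
- He, Ren, Mao, Larsson (2025). DeMuon: A decentralized Muon for matrix optimization over graphs. arXiv:2510.01377.
- Jiang et al. (2025). Improved analysis for sign-based methods with momentum updates. Preprint.
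- Jordan et al. (2024). Muon: An optimizer for hidden layers in neural networks.
- Koloskova, Loizou, Boreiri, Jaggi, Stich (2020). A unified theory of decentralized SGD with changing topology and local updates. ICML.
- Liang et al. (2019). Variance reduced local SGD with lower communication complexity. Preprint.
- Lin, Karimireddy, Stich, Jaggi (2021). Quasi-global momentum: Accelerating decentralized deep learning on heterogeneous data. ICML.
- Mishchenko, Malinovsky, Stich, Richtárik (2022). ProxSkip. ICML.
- Nadiradze et al. (2021). Elastic consistency. AAAI.
- Nedić, Ozdaglar (2009). Approximate primal solutions and rate analysis for dual subgradient methods. SIAM J. Optim.
- Safaryan, Richtárik (2021). Stochastic sign descent methods: New algorithms and better theory. arXiv:1905.12938.
- Seide et al. (2014). 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. Interspeech.
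- Smirnova, Kravatskiy (2026). Sign compression for Muon. arXiv:2607.29674.
- Takezawa, Koloskova, Jiang, Stich (2025). FedMuon: Federated learning with bias-corrected LMO-based optimization. arXiv:2509.26337.
- Tang et al. (2018). D²: Decentralized training over decentralized data. ICML.
- Wang et al. (2021). Rethinking Adam: A twofold exponential moving average approach. Preprint.
- Wang, Liu, Luo (2026). Near-optimal decentralized stochastic nonconvex optimization with heavy-tailed noise. arXiv:2601.11435.
- Yu, Jakovetić, Kar (2025). Decentralized nonconvex optimization under heavy-tailed noise: Normalization and optimal convergence. Preprint.
- Zhang, Kong, Geng, Huang (2026). SUDA-Muon: Structural design principles and boundaries for fully decentralized Muon. arXiv:2604.23980.
- Zinkevich (2003). Online convex programming and generalized infinitesimal gradient ascent. ICML.

## Appendix A. Limits of Scale-Free Protocols

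### A.1 Proof of Theorem 3.1

**Separate rescalings are invisible.** We use the cut-and-paste argument from communication complexity. Fix the seed, and let $M_1,M_2,\dots$ be the messages on $(f_j)_j$. Suppose that the run on $(\lambda_jf_j)_j$ has produced $M_1,\dots,M_{k-1}$.

If worker $i$ speaks next, it has the same loss and the same earlier messages as in the run on $(\lambda_if_j)_j$. That run is a common rescaling, so the worker sends $M_k$. A party without data also sends $M_k$. By induction, the messages and the iterates do not depend on $\lambda$.

**Part 1.** Let $x_\lambda$ minimize $f_\lambda$. If the protocol succeeds for $\lambda$, strong convexity gives $\frac1T\sum_{t<T}\mathbb E|x^t-x_\lambda|\to0$. Since the iterates do not depend on $\lambda$, all successful weights have the same minimizer $x^\star$. They therefore satisfy $\sum_i\lambda_i\nabla f_i(x^\star)=0$. This linear condition is nontrivial because the $f_i$ have no common minimizer.

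**Part 2.** Let $\psi$ be the Huber function, with $\psi(0)=0$ and $\psi'(z)=\max\{-1,\min\{z,1\}\}$. Put $f_\pm(x)=\frac{\zeta^2}L\psi(Lx/\zeta\pm1)$. In instance I, half of the workers hold $f_+$ and half hold $f_-/2$. In instance II, they hold $f_+/2$ and $f_-$. Both instances satisfy the stated bounds, and they have the same iterates.

For $x\ge0$, we have $f_+'(x)=\zeta$, so $f_{\rm I}'(x)\ge\zeta/4$. For $x\le0$, symmetrically, $f_{\rm II}'(x)\le-\zeta/4$. Hence $|f_{\rm I}'|+|f_{\rm II}'|\ge\zeta/4$ everywhere. Averaging along the iterates gives the claim for one of the two instances. ∎

### A.2 Divergence of QG-DAdam

In one dimension with identical workers, Algorithm 2 of Lin et al. (2021) moves by $-\eta m/(\sqrt v+\varepsilon)$, where

$$m=\beta_1\hat m+(1-\beta_1)\hat g,\qquad v=\beta_2\hat v+(1-\beta_2)\hat g^2 .$$

The buffers $\hat m$ and $\hat v$ start at zero. They are moving averages of the normalized displacement $\hat d=\operatorname{sign}(m)$ and of its square. The listing does not define $\hat g$, and our argument covers both $\hat g=g$ and $\hat g=g/|g|$.

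Take the loss $\psi$, so that $|\hat g|\le1$ and $v\le1$. For $\beta_1>1/2$, choose $k$ with

$$\mu_0:=\beta_1(1-\beta_1^k)-(1-\beta_1)>0 .$$

For the default $\beta_1=0.9$, $k=2$ works. Start far enough to the right that the first $k$ gradients equal $1$. After these steps, $\hat m=1-\beta_1^k$.

By induction, every later step has $m\ge\mu_0$ and $\hat d=1$, and $\hat m$ keeps increasing. Each such step moves left by at least $\eta\mu_0/(1+\varepsilon)$. Hence $x^t\to-\infty$, for every $\eta>0$.

## Appendix B. Convergence Rate Proofs

### B.1 Proof of Theorem 4.1

**Removing the network.** The definition of $e$ gives $d_i^t=\bar u^t+e_i^t-e_i^{t+1}$. Line 6 therefore reads

$$y_i^{t+1}+ce_i^{t+1}=y_i^t+ce_i^t-c\,\tilde u_i^t .$$

Set $h_i^T=h_i^{T-1}$, and define

$$q_i^t=\tilde h_i^t+y_i^t+ce_i^t,\qquad z_i^t=h_i^{t+1}-h_i^t-cu_i^t .$$

Then $q_i^0=\tilde h_i^0$ and $q_i^{t+1}=q_i^t+\tilde z_i^t$. In particular, $\sum_iq_i^t=0$ for all $t$.

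**One-step change of the potential.** Since $q^t$ sums to zero, $\sum_i\langle q_i^t,\tilde z_i^t\rangle=\sum_i\langle q_i^t,z_i^t\rangle$. Also $\|z_i^t\|\le2c$, so $\sum_i|\tilde z_i^t|^2\le\sum_i|z_i^t|^2\le4nrc^2$. Hence

$$\sum_i|q_i^{t+1}|^2\le\sum_i\Big(|q_i^t|^2-2c\langle q_i^t,u_i^t\rangle+2\kappa c\|q_i^t\|_*+4rc^2\Big).$$

Summing over $t<T$ and dividing by $2cnT$ gives

$$\mathsf A[\langle q,u\rangle]\le\kappa\,\mathsf A[\|q\|_*]+2cr+\frac1{2cTn}\sum_i|\tilde h_i^0|^2. \tag{2}$$

**Using alignment.** Put $s_i^t=\tilde m_i^t-\tilde h_i^t-ce_i^t$, so that $p_i^t=\bar m^t+q_i^t+s_i^t$. Let $P=\mathsf A[\|\bar m+q\|_*]$. Alignment, $\|u\|\le1$ and $\theta\le1$ give

$$\mathsf A[\langle\bar m+q,u\rangle]\ge\theta\,\mathsf A[\|p\|_*]-\mathsf A[\|s\|_*]\ge\theta P-2\mathsf A[\|s\|_*]. \tag{3}$$

Because $q^t$ sums to zero, convexity gives $\mathsf A[\|\bar m\|_*]\le P$. The triangle inequality then gives $\mathsf A[\|q\|_*]\le2P$. By (1), $\|s\|_*\le\|\tilde m-\tilde h\|_*+cr\|e\|$. Subtracting (2) from (3) now yields

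$$\mathsf A[\langle\bar m,\bar u\rangle]\ge(\theta-2\kappa)P-R\ge(\theta-2\kappa)\,\mathsf A[\|\bar m\|_*]-R .\qquad∎$$

### B.2 The Slow Part of the Noise

For a sequence $z$, define the moving average $(\mathsf Mz)^t=a\sum_{s=0}^t\beta^{t-s}z^s$. Thus $m_i=\mathsf Mg_i$. Exchanging the order of summation shows that

$$\sum_{t<T}\|(\mathsf Mz)^t\|_*\le\sum_{t<T}\|z^t\|_* . \tag{4}$$

**Lemma B.1 (Noise splitting).** *Let $(\xi^t)$ be martingale differences with $\mathbb E|\xi^t|^2\le\sigma^2$, and let $\nu>0$. Then $\mathsf M\xi=k+\omega$, where $\|k^0\|\le\nu$ and $\|k^{t+1}-k^t\|\le2\nu$ on every sample path, and*

$$\frac1T\sum_{t<T}\mathbb E\|\omega^t\|_*\le\frac{a^2\sigma^2}{2\nu}.$$

*Proof.* Set $\omega^{-1}=0$. Let $\pi^t$ be the Euclidean projection of $\beta\omega^{t-1}+a\xi^t$ onto the ball $\{\|\pi\|\le\nu\}$, and put $\omega^t=\beta\omega^{t-1}+a\xi^t-\pi^t$.

By the optimality condition for the projection, $\pi^t$ maximizes $\langle\omega^t,\cdot\rangle$ over the ball. So $\langle\omega^t,\pi^t\rangle=\nu\|\omega^t\|_*$, and

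$$|\omega^t|^2+2\nu\|\omega^t\|_*\le|\omega^t+\pi^t|^2=|\beta\omega^{t-1}+a\xi^t|^2 .$$

Since $\omega^{t-1}$ depends only on earlier noise, the right-hand side has expectation at most $\mathbb E|\omega^{t-1}|^2+a^2\sigma^2$. Summing over $t$ proves the bound on $\omega$.

The difference $k=\mathsf M\xi-\omega$ satisfies $k^t=\beta k^{t-1}+\pi^t$ with $k^{-1}=0$. Hence $\|k^0\|\le\nu$ and $\|k^t\|\le\nu/a$. It follows that $\|k^{t+1}-k^t\|=\|\pi^{t+1}-ak^t\|\le2\nu$. ∎

### B.3 Proof of Theorem 3.3

Decompose $g_i^t=\nabla f(\hat x^t)+b_i^t+\gamma_i^t+\xi_i^t$, where

$$b_i^t=\nabla f_i(\hat x^t)-\nabla f(\hat x^t),\qquad\gamma_i^t=\nabla f_i(x_i^t)-\nabla f_i(\hat x^t).$$

Since $\|\hat x^{t+1}-\hat x^t\|\le\eta$, the assumptions give

$$\bar b^t=0,\qquad\|b_i^{t+1}-b_i^t\|\le\delta\eta,\qquad\mathbb E\,\mathsf A[\|\gamma\|_*]\le L\eta\tau. \tag{5}$$

**Lemma B.2 (Feedback error).** *There is a choice of $h$ in Theorem 4.1 for which*

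$$\mathbb ER\le\frac{4G_0}{aT}+4L\eta\tau+\frac{8a^2\sigma^2}{\kappa c}+5cr\tau+\frac{\zeta_0^2}{cT}.$$

*Proof.* Apply Lemma B.1 on each worker with $\nu=\kappa c/4$, and take

$$h_i=b_i^0+\mathsf M(b_i-b_i^0)+k_i .$$

Extend $b_i^t-b_i^0$ by zero to $t<0$. An increment of its moving average is a convex combination of its own increments, so it has norm at most $\delta\eta$. Thus $\|h_i^{t+1}-h_i^t\|\le\delta\eta+2\nu\le\kappa c$, as Theorem 4.1 requires.

The moving average of the constant sequence $b_i^0$ is $(1-\beta^{t+1})b_i^0$. Therefore

$$\tilde m_i^t-\tilde h_i^t=-\beta^{t+1}b_i^0+(\mathsf M\tilde\gamma_i)^t+\tilde\omega_i^t .$$

Centering at most doubles the mean norm over workers. By (4), (5) and Lemma B.1,

$$\mathbb E\,\mathsf A[\|\tilde m-\tilde h\|_*]\le\frac{2G_0}{aT}+2L\eta\tau+\frac{4a^2\sigma^2}{\kappa c}.$$

Finally, $\tilde h_i^0=b_i^0+\tilde k_i^0$, so $\frac1n\sum_i|\tilde h_i^0|^2\le2\zeta_0^2+2r\nu^2$. Insert these bounds into $R$, and use $2cr(1+\tau)+r\nu^2/(cT)\le5cr\tau$. ∎

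**Lemma B.3 (Global momentum error).**

$$\mathcal E:=\mathbb E\,\mathsf A[\|\bar m-\nabla f(\hat x)\|_*]\le\frac{G_0}{aT}+\frac{\beta L\eta}a+L\eta\tau+\sigma_*\sqrt{\frac an}.$$

*Proof.* We follow Cutkosky and Mehta (2020). Write $\bar m-\nabla f(\hat x)=\ell+\mathsf M\bar\gamma+\mathsf M\bar\xi$, where $\ell=\mathsf M\nabla f(\hat x)-\nabla f(\hat x)$. Then

$$\ell^0=-\beta\nabla f(x^0),\qquad \ell^t=\beta\ell^{t-1}+\beta\big(\nabla f(\hat x^{t-1})-\nabla f(\hat x^t)\big).$$

Hence $\|\ell^t\|_*\le\beta^{t+1}G_0+\beta L\eta/a$, which gives the first two terms. The third follows from (4) and (5).

The condition on $\Lambda$ implies $\|z\|_*^2\le\langle z,\Lambda^{-1}z\rangle$. The noise terms are orthogonal across time and workers, so

$$\mathbb E\|(\mathsf M\bar\xi)^t\|_*^2\le a^2\sum_{s\ge0}\beta^{2s}\,\frac{\sigma_*^2}n\le\frac{a\sigma_*^2}n .$$

Jensen's inequality gives the last term. ∎

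**Combining the bounds.** Smoothness gives

$$f(\hat x^{t+1})\le f(\hat x^t)-\eta\langle\nabla f(\hat x^t),\bar u^t\rangle+\tfrac12L\eta^2 ,$$

so $\mathsf A[\langle\nabla f(\hat x),\bar u\rangle]\le\Delta/(\eta T)+L\eta/2$. By Theorem 4.1,

$$
\begin{aligned}
(\theta-2\kappa)\,\mathbb E\,\mathsf A[\|\nabla f(\hat x)\|_*]
&\le(\theta-2\kappa)\,\mathbb E\,\mathsf A[\|\bar m\|_*]+\mathcal E\\
&\le\mathbb E\,\mathsf A[\langle\bar m,\bar u\rangle]+\mathbb ER+\mathcal E\\
&\le\frac\Delta{\eta T}+\frac{L\eta}2+\mathbb ER+2\mathcal E .
\end{aligned}
$$

Substitute Lemmas B.2 and B.3, and use $L\eta/2+2\beta L\eta/a\le2L\eta/a$. ∎

### B.4 Proofs of the Corollaries

**Corollary 3.4, part 1.** Take $\kappa=T^{-1/8}$. For large $T$, we have $a\le1$, $\kappa<\theta/2$ and $\delta\eta\le\kappa c/2$. Every term on the second line of Theorem 3.3 is $O(T^{-3/8})$, and $\theta/(\theta-2\kappa)=1+O(T^{-1/8})$.

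**Corollary 3.4, part 2.** Take $\kappa=\theta/4$ and

$$c=\frac\epsilon{r\tau},\qquad a=\min\Big\{1,\frac{n\epsilon^2}{\sigma_*^2},\frac\epsilon{\sigma\sqrt{r\tau}}\Big\},\qquad\eta=\min\Big\{\frac{a\epsilon}L,\frac\epsilon{L\tau},\frac{\theta c}{8\delta}\Big\}.$$

Each term of Theorem 3.3 that does not contain $T$ is $O(\epsilon)$. The other three terms are $O(\epsilon)$ once

$$T\ge\frac\Delta{\eta\epsilon}+\frac{G_0}{a\epsilon}+\frac{\zeta_0^2}{c\epsilon}.$$

Since $\epsilon\le L\Delta/G_0$, the second summand is at most the first. Expanding the minima and dividing $\epsilon$ by a constant gives the claim.

**Corollary 3.6.** Apply part 2 with $\theta=\tau=1$, $r=d$ and $\sigma_*=\sum_k\sigma_k$.

**Corollary 3.7.** Let $\xi'$ be $\xi\,\mathbf 1\{|\xi|\le\epsilon B\}$ minus its conditional mean. Since $\sigma^\alpha=\epsilon^\alpha B^{\alpha-1}$, the conditional moments satisfy

$$\mathbb E|\xi'|^2\le\sigma^\alpha(\epsilon B)^{2-\alpha}=\epsilon^2B,\qquad\mathbb E|\xi-\xi'|\le2\sigma^\alpha(\epsilon B)^{1-\alpha}=2\epsilon .$$

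In Section B.3, treat $\xi'$ as the noise and add $\xi-\xi'$ to $\gamma$. That proof uses $\gamma$ only through the last bound in (5). Theorem 3.3 therefore holds with both variance parameters equal to $\epsilon^2B$ and an extra term $12\epsilon$. Tune the parameters as above, with $r=1$ and $\delta=2L$. ∎

## Appendix C. Verification of the Examples

**Step rules.** The first two claims of Proposition 3.2 follow from the definition of the dual norm and from the singular value decomposition.

For the Adam-type rule, fix a coordinate and put $s_t=\sqrt{v^t}$. Then $|p^t|\le s_t$, so $|u^t|\le1$. Since $s_t\ge\sqrt{\beta_2}\,s_{t-1}$,

$$p^tu^t=s_t-\beta_2s_{t-1}^2/s_t\ge s_t-\sqrt{\beta_2}\,s_{t-1}.$$

Summing gives $\sum_tp^tu^t\ge\theta^2\sum_ts_t$. By Cauchy–Schwarz,

$$\sum_t|p^t|\le\Big(\sum_tp^tu^t\Big)^{1/2}\Big(\sum_ts_t\Big)^{1/2}\le\frac1\theta\sum_tp^tu^t .$$

Summing over coordinates proves alignment.

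**Networks.** For gossip, let $\Pi^{t,k}=W^{t-1}\cdots W^{t-k}$. Unrolling line 4 gives

$$\|e_i^t\|\le\sum_{k=1}^t\sum_j\big|\Pi_{ij}^{t,k}-\tfrac1n\big| .$$

For a fixed matrix, this is at most the mixing coefficient of He et al. (2025). In general, the mean over $i$ of the inner sum is at most $\min\{2,\|\Pi^{t,k}-J\|_F\}$. Applying the contraction to each column gives $\mathbb E\|\Pi^{t,k}-J\|_F^2\le n\exp(-\rho k)$. Hence

$$\frac1n\sum_i\mathbb E\|e_i^t\|\le\int_0^\infty\min\{2,\sqrt n\exp(-\rho k/2)\}\,dk\le\frac{2(1+\ln n)}\rho .$$

Under periodic averaging, $e_i^t$ returns to zero every $K$ steps and changes by at most $2$ in norm at each step in between.

Under majority vote with carry, the server's variable equals $(x^t-\hat x^t)/\eta$. If $\|e^t\|_\infty\le1$, then $\|e^t+\bar u^t\|_\infty\le2$, and subtracting the sign gives $\|e^{t+1}\|_\infty\le1$. ∎

**Noise parameters.** The three values of $\sigma_*$ after Assumption 1 come from

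$$\Lambda=\frac Ir,\qquad \Lambda=\frac{\operatorname{diag}(\sigma_k)}{\sum_k\sigma_k},\qquad \Lambda(U)=\frac{US}{\operatorname{tr}S}.$$

The first two are immediate. For the third, $\langle U,\Lambda U\rangle=\operatorname{tr}(U^\top US)/\operatorname{tr}S\le\|U\|^2$, and

$$\mathbb E\langle\xi,\Lambda^{-1}\xi\rangle=\operatorname{tr}S\cdot\operatorname{tr}\big(S^{-1}\,\mathbb E\,\xi^\top\xi\big)\le(\operatorname{tr}S)^2 .$$

If some $\sigma_k$ vanishes or $S$ is singular, perturb it to be positive and pass to the limit in Theorem 3.3.
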